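# An elementary route to the sample complexity of symmetric quantum hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity of quantum hypothesis testing is the number of copies of an unknown state needed to identify it with a prescribed error probability. Cheng, Datta, Liu, Nuradha, Salzmann, and Wilde characterized it in the symmetric binary setting, and the hard step of their theorem is the quantum Chernoff inequality. In this paper, we prove their theorem from first principles, with the same constants, for all priors and all separable Hilbert spaces. The idea is to move the eigenvectors of the two states inside a doubled Hilbert space, by an explicit formula, so that the two families become exactly orthogonal. Projecting onto one family gives a test whose error is at most the weighted sum of the squared displacements. The scalar arithmetic–geometric mean inequality then finishes the proof. The argument uses no operator monotonicity, integral representation, Helstrom–Holevo theorem, or finite-dimensional approximation.

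**Contents**

- I. Introduction
- II. Background
- III. Statement of the problem
- IV. Sample complexity results
- V. Summary and future directions
- References
- Appendix A. One-shot bounds on the error probability
- Appendix B. Proof of Theorem 3

## I. Introduction

An experimenter who has to choose between two descriptions of a system wants to know how much data the choice will take. For a quantum system, the descriptions are states $\rho$ and $\sigma$, and the data come from measuring $n$ copies. The best measurement has long been known [1, 2], but the formula for its error does not readily show how large $n$ must be.

Cheng et al. [3, Theorem 7] answered this question with explicit lower and upper bounds on $n$. Their lower bounds rest on a generalized Fuchs–van de Graaf inequality. Their upper bound rests on the inequality of Audenaert et al. [4],

$$
\tfrac12\big(\operatorname{Tr}[A+B]-\|A-B\|_1\big)\le \operatorname{Tr}[A^sB^{1-s}],\qquad A,B\ge0,\quad s\in[0,1]. \tag{1}
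$$

Both inequalities are quoted in [3] from the literature, and the difficulty of the theorem lies in (1).

On the one hand, (1) has several proofs by matrix analysis. The original one uses an integral representation of the power function [4]. The shortest one known to us is due to Ozawa (see [5, Proposition 1.1] and [6]), and it reduces (1) to the operator monotonicity of fractional powers. Recently, Cheng and Liu [7] gave two further proofs based on variational formulas, one of which yields a stronger harmonic-mean bound. Fröb [8] established a version of that bound for von Neumann algebras.

On the other hand, one can build measurements geometrically, by orthogonalizing eigenvectors or testing them in sequence [7, 9, 10]. These constructions were designed for many hypotheses. They lose a constant factor, a dimension-dependent factor, or part of the exponent, and so they do not give (1).

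In this paper, we give a geometric construction that loses nothing relative to (1). The resulting proof has three parts:

1. We write down a test that achieves the right-hand side of (1) (Lemma 6). This construction is the new part.
2. We bound the error of every test from below by the Cauchy–Schwarz inequality (Lemma 7). This is the standard argument of Fuchs and Caves [11] and Fuchs and van de Graaf [12], written for two outcomes.
3. We solve both bounds for $n$ (Theorem 3).

The construction has several antecedents. The harmonic-mean bound that appears in Lemma 6 is due to Cheng and Liu [7, Theorem 4.2], whose work is the closest to ours; only the test and the proof are claimed here. Approximating signal vectors by orthogonal ones is the least-squares approach of Eldar and Forney [13]. Nussbaum and Szkoła [9] perturbed eigenvectors inside a larger space, and Sen's tilting method [14] also uses extra dimensions to separate subspaces. Working with the overlaps of two eigenbases follows [15].

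## II. Background

In this section, we fix notation and list the facts that the proof uses.

Operators act on a separable Hilbert space $\mathcal H$ of finite or infinite dimension, and inner products are linear in the second argument. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. We use $|\operatorname{Tr}[X]|\le\|X\|_1$ and the Cauchy–Schwarz inequality in the form $\|XY\|_1\le\|X\|_2\|Y\|_2$.

### A. Quantum information-theoretic quantities

**Definition 1** (Fidelities and Bures distance). For states $\rho$ and $\sigma$, set

$$
F:=\|\sqrt\rho\sqrt\sigma\|_1^2,\qquad F_{\rm H}:=\big(\operatorname{Tr}[\sqrt\rho\sqrt\sigma]\big)^2,\qquad d_{\rm B}^2:=2\big(1-\sqrt F\big).
$$

Then $F_{\rm H}\le F\le 1$, and $F=1$ only when $\rho=\sigma$.

Positive semi-definite trace-class operators $A$ and $B$ have spectral decompositions

$$
A=\sum_i a_i|u_i\rangle\langle u_i|,\qquad B=\sum_j b_j|v_j\rangle\langle v_j|,\qquad a_i,b_j>0, \tag{2}
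$$

where each of the families $(u_i)_i$ and $(v_j)_j$ is orthonormal. Evaluating the trace in an eigenbasis of $A$ gives

$$
\operatorname{Tr}[A^sB^{1-s}]=\sum_{i,j}a_i^s\,b_j^{1-s}\,|\langle u_i|v_j\rangle|^2,\qquad s\in[0,1], \tag{3}
$$

where a zeroth power means the support projection.

For states, write $Q_s:=\operatorname{Tr}[\rho^s\sigma^{1-s}]$. The inequality $a^sb^{1-s}\le sa+(1-s)b$ and Bessel's inequality give $Q_s\le1$. They also show that the terms of (3) are dominated by the summable family $(a_i+b_j)|\langle u_i|v_j\rangle|^2$, so $Q_s$ is continuous on $[0,1]$. If $\rho\sigma\ne0$, then some overlap is nonzero, and $Q_s>0$ for all $s$.

Passing to $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ replaces $F$ by $F^n$ and $Q_s$ by $Q_s^n$.

### B. Quantum hypothesis testing

A *test* is an operator $\Lambda$ with $0\le\Lambda\le I$. Its error for the pair $(A,B)$ is

$$
e(\Lambda):=\operatorname{Tr}[(I-\Lambda)A]+\operatorname{Tr}[\Lambda B].
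$$

Given priors $p\in(0,1)$ and $q=1-p$, the optimal error probability with $n$ copies is

$$
p_e(n):=\inf_\Lambda e(\Lambda)\qquad\text{for}\quad A=p\rho^{\otimes n},\quad B=q\sigma^{\otimes n}. \tag{4}
$$

## III. Statement of the problem

We now fix the error probability and ask for the number of copies.

**Definition 2** (Sample complexity [3]). For $\varepsilon\in[0,1]$, set

$$
n^*\equiv n^*(p,\rho,q,\sigma,\varepsilon):=\inf\{n\in\{1,2,\dots\}:p_e(n)\le\varepsilon\}.
$$

**Remark 1** (Trivial cases). The theorem of Cheng et al. excludes the degenerate cases listed in [3, Remark 2]. Since $\min_s p^sq^{1-s}=\min\{p,q\}\le\frac12$, the cases that remain are exactly those with

$$
\rho\ne\sigma,\qquad \rho\sigma\ne0,\qquad 0\le\varepsilon<\min\{p,q\}. \tag{5}
$$

Under (5), we have $0<F_{\rm H}\le F<1$. A positive number divided by zero is read as $+\infty$.

## IV. Sample complexity results

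### A. Symmetric binary quantum hypothesis testing

The following is [3, Theorem 7]. Our tool for the upper bound is the test of Lemma 6, and our tool for both lower bounds is Lemma 7. Both lemmas are proved in full in Appendix A.

**Theorem 3** (Sample complexity: symmetric binary case). *If (5) holds, then*

$$
\max\left\{\frac{\ln(pq/\varepsilon)}{-\ln F},\ \frac{1-\frac{\varepsilon(1-\varepsilon)}{pq}}{d_{\rm B}^2}\right\}
\le n^*\le
\left\lceil\inf_{s\in[0,1]}\frac{\ln(p^sq^{1-s}/\varepsilon)}{-\ln\operatorname{Tr}[\rho^s\sigma^{1-s}]}\right\rceil. \tag{6}
$$

*Proof.* See Appendix B. ∎

If zeroth powers are instead read as the identity, the ratios at $s=0$ and $s=1$ become $+\infty$. Hence (6) holds under that convention too.

The characterization by the fidelity alone, [3, Corollary 8], follows as it does there.

**Corollary 4.** *If (5) holds and $G$ is either $F$ or $F_{\rm H}$, then*

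$$
\frac{\ln(pq/\varepsilon)}{-\ln G}\le n^*\le\left\lceil\frac{2\ln(\sqrt{pq}/\varepsilon)}{-\ln G}\right\rceil.
$$

*Proof.* Theorem 3 gives the lower bound for $F$ and, with $s=\frac12$, the upper bound for $F_{\rm H}$. The other two bounds follow from $-\ln F\le-\ln F_{\rm H}$, the lower one being trivial when its numerator is negative. ∎

Thus, for fixed priors and small $\varepsilon$, the sample complexity equals $\ln(1/\varepsilon)/(-\ln F)$ up to constant factors and rounding.

### B. Comparison with earlier proofs

Let us first describe the idea of Lemma 6. If every $u_i$ in (2) were orthogonal to every $v_j$, a projection would discriminate perfectly. We therefore remove each overlap $\langle u_i|v_j\rangle$, partly by moving $u_i$ and partly by moving $v_j$. This works to first order, but it leaves behind the inner product of the two displacements. To cancel that term, we repeat the displacements, suitably scaled, in a second copy of $\mathcal H$ with one sign reversed. The orthogonality is then exact, and there is no remainder to estimate.

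For comparison, Ozawa's proof [5, 6] sets $t=1-s$ and $C=B+(A-B)_+$, so that $C\ge A$ and $C\ge B$. It then argues that

$$
\operatorname{Tr}[A]-\operatorname{Tr}[A^sB^t]\le\operatorname{Tr}[A^s(C^t-B^t)]\le\operatorname{Tr}[C^s(C^t-B^t)]\le\operatorname{Tr}[C-B].
$$

This chain alone is shorter than our proof. However, each of its three steps invokes the Löwner–Heinz theorem, which states that $0\le X\le Y$ implies $X^r\le Y^r$ for $r\in[0,1]$. That theorem carries the noncommutative difficulty, and it is usually proved from an integral representation and the order reversal of operator inverses. The Helstrom–Holevo theorem is then needed to turn (1) into a test.

The table lists what each route needs, beyond the spectral theorem and elementary inequalities, to obtain a test with error at most $\operatorname{Tr}[A^sB^{1-s}]$.

| Proof | Further ingredients |
|---|---|
| Audenaert et al. [4] | Helstrom–Holevo theorem; an auxiliary trace inequality, proved by an integral representation |
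| Ozawa [5, 6] | Helstrom–Holevo theorem; Löwner–Heinz theorem |
| Cheng and Liu [7, Theorem 4.2] | Helstrom–Holevo theorem; a variational formula; trace identities for $AC^{-1}B$; order reversal of inverses; regularization |
| Lemma 6 | None |

The proof of Lemma 6 contains two estimates: a projection does not increase length, and $ta+sb\ge a^tb^s$ for positive numbers. Fractional powers enter only in the second one, and only as powers of numbers. Singular states, infinite dimensions, and the endpoints $s=0,1$ need no separate treatment.

### C. Asymmetric binary quantum hypothesis testing

The same test yields the estimate behind the upper bound in [3, Theorem 9]. Let $D_\alpha:=\frac1{\alpha-1}\ln Q_\alpha$ denote the Petz–Rényi divergence.

**Corollary 5.** *Let $\varepsilon,\delta,\alpha\in(0,1)$, and suppose that $0<D_\alpha<\infty$. If*

$$
n\ge\frac{\ln\big(\varepsilon^{\alpha/(\alpha-1)}/\delta\big)}{D_\alpha},
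$$

*then some test satisfies $\operatorname{Tr}[(I-\Lambda)\rho^{\otimes n}]\le\varepsilon$ and $\operatorname{Tr}[\Lambda\sigma^{\otimes n}]\le\delta$.*

*Proof.* Apply Lemma 6 with $A=\rho^{\otimes n}/\varepsilon$, $B=\sigma^{\otimes n}/\delta$, and $s=\alpha$. The assumption on $n$ gives $e(\Lambda)\le\varepsilon^{-\alpha}\delta^{\alpha-1}Q_\alpha^n\le1$. Each of the two non-negative terms of $e(\Lambda)$ is therefore at most one. ∎

## V. Summary and future directions

We proved the symmetric binary sample complexity theorem of [3] at full strength, using only Hilbert-space geometry and scalar inequalities. The one new step is an explicit, exact orthogonalization of the two families of eigenvectors.

We have not revisited the asymmetric converse or the multiple-hypothesis bounds of [3], which are separate results. For the latter, it would be interesting to find an equally explicit orthogonalization of many families at once that recovers the sharp pairwise bound of Lee and Lami [16].

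## Appendix A: One-shot bounds on the error probability

**Lemma 6** (A test achieving the Chernoff bound). *Let $A$ and $B$ be as in (2), let $s\in[0,1]$, and set $t=1-s$. There is a test $\Lambda$ with*

$$
e(\Lambda)\le\sum_{i,j}\frac{a_ib_j}{ta_i+sb_j}\,|\langle u_i|v_j\rangle|^2\le\operatorname{Tr}[A^sB^t].
$$

*Proof.* Set $m_{ij}:=ta_i+sb_j$, and define

$$
x_i:=\sum_j\frac{b_j}{m_{ij}}\langle v_j|u_i\rangle\,v_j,\qquad
y_j:=\sum_i\frac{a_i}{m_{ij}}\langle u_i|v_j\rangle\,u_i. \tag{A1}
$$

Since $m_{ij}\ge\min\{a_i,b_j\}$, the ratios within each series are bounded, so the series converge by Bessel's inequality. In $\mathcal H\oplus\mathcal H$, consider the vectors

$$
u_i':=\begin{pmatrix}u_i-s\,x_i\\ \sqrt{st}\;x_i\end{pmatrix},\qquad
v_j':=\begin{pmatrix}v_j-t\,y_j\\ -\sqrt{st}\;y_j\end{pmatrix}. \tag{A2}
$$

In their inner product, the two terms $\pm st\langle x_i|y_j\rangle$ cancel. For all $i$ and $j$, this leaves

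$$
\langle u_i'|v_j'\rangle
=\langle u_i|v_j\rangle-s\langle x_i|v_j\rangle-t\langle u_i|y_j\rangle
=\Big(1-\frac{sb_j+ta_i}{m_{ij}}\Big)\langle u_i|v_j\rangle=0. \tag{A3}
$$

Let $\Pi$ be the orthogonal projection onto the closed span of the $u_i'$. Let $\Lambda$ be its upper-left block, so that $0\le\Lambda\le I$. Identify $\mathcal H$ with $\mathcal H\oplus0$. We have $(I-\Pi)u_i'=0$ by definition and $\Pi v_j'=0$ by (A3). Therefore

$$
\begin{aligned}
\langle u_i|(I-\Lambda)|u_i\rangle&=\|(I-\Pi)(u_i-u_i')\|^2\le\|u_i-u_i'\|^2=s\|x_i\|^2,\\
\langle v_j|\Lambda|v_j\rangle&=\|\Pi(v_j-v_j')\|^2\le\|v_j-v_j'\|^2=t\|y_j\|^2,
\end{aligned} \tag{A4}
$$

where we used $s^2+st=s$ and $t^2+st=t$. Multiplying these by $a_i$ and $b_j$, summing, and inserting (A1), we obtain

$$
e(\Lambda)\le\sum_{i,j}\frac{sa_ib_j^2+tb_ja_i^2}{m_{ij}^2}\,|\langle u_i|v_j\rangle|^2
=\sum_{i,j}\frac{a_ib_j}{m_{ij}}\,|\langle u_i|v_j\rangle|^2. \tag{A5}
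$$

Finally, $m_{ij}\ge a_i^tb_j^s$ by the arithmetic–geometric mean inequality. Hence $a_ib_j/m_{ij}\le a_i^sb_j^t$, and (3) concludes the proof. ∎

**Remark 2** (Origin of the coefficients). Let $0<s<1$. Suppose that a fraction $\theta$ of the overlap $\langle u_i|v_j\rangle$ is removed by moving $u_i$, and the rest by moving $v_j$. The coefficient of $|\langle u_i|v_j\rangle|^2$ in (A5) is then $a_i\theta^2/s+b_j(1-\theta)^2/t$. This is smallest at $\theta=sb_j/m_{ij}$, which is the choice made in (A1). The same quadratic minimization underlies Kosaki's variational formula [17], used in [8].

**Remark 3** (Trace-norm form). Theorem 3 does not need (1), but (1) follows from Lemma 6. Indeed, $2e(\Lambda)=\operatorname{Tr}[A+B]-\operatorname{Tr}[(2\Lambda-I)(A-B)]$, and $2\Lambda-I$ has operator norm at most one.

**Lemma 7** (Fidelity bound; cf. [11, 12]). *Let $A,B\ge0$ satisfy $\operatorname{Tr}[A+B]=1$. Every test $\Lambda$ satisfies*

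$$
\big\|\sqrt A\sqrt B\big\|_1^2\le e(\Lambda)\big(1-e(\Lambda)\big).
$$

*Proof.* Set $\bar\Lambda:=I-\Lambda$. Then

$$
\begin{aligned}
\big\|\sqrt A\sqrt B\big\|_1
&\le\big\|\sqrt A\,\Lambda\sqrt B\big\|_1+\big\|\sqrt A\,\bar\Lambda\sqrt B\big\|_1\\
&\le\sqrt{\operatorname{Tr}[\Lambda A]\operatorname{Tr}[\Lambda B]}+\sqrt{\operatorname{Tr}[\bar\Lambda A]\operatorname{Tr}[\bar\Lambda B]}\\
&\le\sqrt{\operatorname{Tr}[\Lambda B]+\operatorname{Tr}[\bar\Lambda A]}\ \sqrt{\operatorname{Tr}[\Lambda A]+\operatorname{Tr}[\bar\Lambda B]}.
\end{aligned}
$$

The second step is $\|XY\|_1\le\|X\|_2\|Y\|_2$ with $X=\sqrt A\sqrt\Lambda$ and $Y=\sqrt\Lambda\sqrt B$, and likewise for $\bar\Lambda$. The third step is the Cauchy–Schwarz inequality in $\mathbb R^2$. The last two radicands equal $e(\Lambda)$ and $1-e(\Lambda)$. ∎

## Appendix B: Proof of Theorem 3

We begin with the lower bounds, for which we may assume that $n:=n^*$ is finite. Apply Lemma 7 to the pair in (4), along a sequence of tests whose errors tend to $p_e(n)$. Since $p_e(n)\le\varepsilon<\frac12$ and $x(1-x)$ increases on $[0,\frac12]$, we get

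$$
pq\,F^n\le\varepsilon(1-\varepsilon). \tag{B1}
$$

In particular, $0<pqF^n\le\varepsilon$, and taking logarithms gives the first lower bound in (6). The second follows from (B1) and Bernoulli's inequality:

$$
1-\frac{\varepsilon(1-\varepsilon)}{pq}\le1-\big(\sqrt F\big)^{2n}\le2n\big(1-\sqrt F\big)=n\,d_{\rm B}^2.
$$

We now turn to the upper bound. It equals $+\infty$ when $\varepsilon=0$, so let $\varepsilon>0$. By (5) and Section II A, the function

$$
g(s):=\frac{-\ln Q_s}{\ln(p^sq^{1-s}/\varepsilon)}
$$

is continuous and non-negative on $[0,1]$. It is positive at $s=\frac12$, because $Q_{1/2}=\sqrt{F_{\rm H}}<1$. Let $s$ be a maximizer of $g$. The right-hand side of (6) is then the positive integer $n:=\lceil1/g(s)\rceil$. Applying Lemma 6 to the pair in (4) gives

$$
p_e(n)\le p^sq^{1-s}Q_s^{\,n}\le\varepsilon,
$$

where the second inequality is a restatement of $n\,g(s)\ge1$. Hence $n^*\le n$, which completes the proof. ∎
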